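# Stationary MMD Points Gain Only a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2026) proposed integrating with stationary points of the maximum mean discrepancy (MMD), because the error for a fixed integrand is then $o(\mathrm{MMD})$. We determine how far this can be improved for the Gaussian kernel. For every non-singular target on $\mathbb R^d$ and a dense class of integrands $f$, the error is a single scalar times the Lebesgue integral of $f$, up to a polynomially smaller remainder. This scalar is at most of order $\mathrm{MMD}\cdot(\log L/L)^{d/4}$, where $L=\log(1/\mathrm{MMD})$. We prove that this order is sharp, even for global minimisers and a generic smooth target. For stretched-exponential targets, we show that the error of global minimisers is asymptotic to a positive constant times $\int f\,dx/(n\log n)$. The obstruction is that the weights sum to one: under a Poincaré inequality, freeing their common value restores a polynomial gain.

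## 1 Introduction

Let $\mu$ be a probability distribution on $\mathbb R^d$, approximated by $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. For $f$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, the integration error satisfies

$$|e_n(f)|\le\|f\|_{\mathcal H}\,\varepsilon_n,\qquad e_n(f):=\int f\,d(\mu_n-\mu),\quad \varepsilon_n:=\mathrm{MMD}(\mu,\mu_n).$$

Chen et al. [4] call a sequence of point sets *stationary MMD points* if each set is a critical point of the MMD and $\varepsilon_n\to0$. Their super-convergence theorem asserts that $e_n(f)=o(\varepsilon_n)$ for fixed $f$, without a rate.

The uniform boundedness principle rules out a rate valid for all of $\mathcal H$, but it says nothing about any particular integrand. For very regular integrands, experience with kernel interpolation suggests a gain of a power of $\varepsilon_n$. Yet for the Gaussian kernel and $f=k(0,\cdot)$, the slopes measured in [4] are $-1.39$ for the error and $-1.35$ for the MMD. In a related setting, Remark 4.5 of [4] conjectures that the gain is logarithmic. We therefore ask:

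*How much does stationarity gain over the worst case when the integrand is as regular as the kernel itself?*

**Our Contributions:** We answer this for the Gaussian kernel. Put

$$\psi(\varepsilon)=\varepsilon\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)^{d/4},\qquad \Lambda(f)=(2\pi)^{-d/2}\int_{\mathbb R^d}f\,dx .$$

Our first main result (Theorem 3.2) holds for all stationary MMD points of any non-singular target. On a dense class of integrands, and for every $\theta<1/4$,

$$e_n(f)=\Lambda(f)\,c_n+O(\varepsilon_n^{1+\theta}),\qquad c_n=O(\psi(\varepsilon_n)),$$

where $c_n$ does not depend on $f$.

Our second main result is that $c_n$ is in general only slightly smaller than the MMD. We prove this in three forms.

- For a generic Schwartz density, every sequence of minimum MMD points attains the order $\psi(\varepsilon_n)$ infinitely often (Theorem 4.1). Thus $\psi$ is the optimal general rate, including its iterated logarithm.
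- For densities proportional to $e^{-|x|^\alpha}$ with $0<\alpha<1$, minimum MMD points have $c_n\sim C/(n\log n)$ and $\varepsilon_n\sim C'(\log n)^{(d-\alpha)/(2\alpha)}/n$ (Theorem 4.2).
- Every non-singular sub-Gaussian target on the line has stationary MMD points with $c_n=\varepsilon_n^{1+o(1)}$ (Theorem 4.3).

The mechanism is as follows. Stationarity makes the witness function nearly constant where the points are dense, but it does not fix the value of that constant. The points cannot represent the far tail of $\mu$, so its mass must be placed elsewhere. Spreading this mass evenly costs little MMD, but it biases every integrand with $\Lambda(f)\ne0$.

## 2 Related Work

**Super-Convergence:** For kernel interpolation, additional regularity of the function can double the order of convergence [12]. For equally weighted stationary points and the Gaussian kernel, we know of no earlier quantitative form of [4, Theorem 3.4], and of no lower bound.

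**Minimum MMD Points:** Xu, Korba and Slepčev [14] bound the minimal MMD by $O((\log n)^{(5d+1)/2}/n)$ for smooth kernels and exponentially decaying tails. Kernel thinning [6] gives constructive bounds of a similar type, as well as bounds for single integrands. Colasanto et al. [5] obtain sharp orders for power kernels. These results do not bound from below the error of a minimiser on a fixed integrand.

**Weights on the Simplex:** The closest work is that of Logarajah, Knoblauch and Sharrock [11], who optimise both nodes and probability weights on the line. They show that the Lagrange multiplier $c$ of the mass constraint is positive and is the maximum of the witness function. We use their argument in Step 1 of Appendix A.6. For compactly supported targets, their estimates yield $c\ge\mathrm{MMD}^{2+o(1)}$. For optimal rules, we obtain the sharp exponent $1$.

**Tools:** We use the description of the Gaussian RKHS in [2, 13]. Its tendency to propagate local information is discussed in [9]. The proof of Theorem 4.2 borrows two ideas from statistical mechanics: the local density approximation (see [10]) and the differentiation of a limiting energy to compute an observable [7]. It also uses Kane's theorem on designs [8].

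## 3 The Integration Error of Stationary MMD Points

**Set-Up and Notation:** Throughout, $k(x,y)=e^{-|x-y|^2/2}$, $Z=(2\pi)^{d/2}$ and $\kappa_d=\Gamma(1+d/2)^{1/2}$. For a finite signed measure $\sigma$, write $K\sigma=\int k(\cdot,y)\,d\sigma(y)$ and $\|\sigma\|=\|K\sigma\|_{\mathcal H}$. Densities are identified with measures, and satisfy $\|h\|^2\le Z\int h^2dx$.

The *witness function* is $w_n=K(\mu_n-\mu)$. Thus $\varepsilon_n=\|w_n\|_{\mathcal H}$, and stationarity means that $\nabla w_n(x_i)=0$ for all $i$. Points may repeat. Minimum MMD points exist by Lemma A.1, and comparison with independent samples shows that they have $\varepsilon_n\le n^{-1/2}$.

Our integrands belong to the dense subspace

$$\mathcal D=\{K\tau:\ \tau\text{ a finite signed measure with compact support}\}\subset\mathcal H .$$

For $f=K\tau$ we have $\Lambda(f)=\tau(\mathbb R^d)$ and $e_n(f)=\int w_n\,d\tau$.

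**Assumption 1** (Non-singular target). There are $a>0$ and a bounded set $E$ of positive Lebesgue measure such that $\mu\ge a1_E$.

Equivalently, $\mu$ has a non-zero absolutely continuous part. The following estimates are proved in Appendix A.2.

**Proposition 3.1** (The witness is almost constant). *Let $\mu$ satisfy Assumption 1, and let $0<\theta<1/4$ and $R>0$. Let $\nu$ be a finitely supported positive measure of mass at most $2$. Put $w=K(\nu-\mu)$ and $\varepsilon=\|w\|_{\mathcal H}$, and suppose that $\nabla w=0$ on the support of $\nu$. Then, as $\varepsilon\to0$,*

1. $\|\nabla w\|_{L^2(\mu)}=O(\varepsilon^{1+\theta})$;
2. $\sup_{|x|\le R}|w(x)-w(0)|=O(\varepsilon^{1+\theta})$;
3. $|w(0)|\le(2^{d/2}\kappa_d+o(1))\,\psi(\varepsilon)$.

*These bounds are uniform in $\nu$ and depend on $\mu$ only through $a$ and $E$.*

**Theorem 3.2** (Rate of super-convergence). *Under Assumption 1, take any stationary MMD points and put $c_n=w_n(0)$. For all $f\in\mathcal D$ and $\theta<1/4$,*

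$$e_n(f)=\Lambda(f)\,c_n+O(\varepsilon_n^{1+\theta}),\qquad \limsup_{n\to\infty}\frac{|c_n|}{\psi(\varepsilon_n)}\le2^{d/2}\kappa_d .$$

*Proof.* For $f=K\tau$, we have $e_n(f)-\Lambda(f)c_n=\int(w_n-w_n(0))\,d\tau$. Apply parts 2 and 3 of Proposition 3.1. ∎

The gain is therefore polynomial on the hyperplane $\Lambda(f)=0$. One further scalar parameter makes it polynomial on all of $\mathcal D$.

**Corollary 3.3** (Freeing the total mass). *Suppose also that $\mu$ satisfies a Poincaré inequality. Let $\nu_n=b_n\mu_n$, with $0<b_n\le2$, be stationary for $\varepsilon_n=\|\nu_n-\mu\|$ in both the points and $b_n$, and let $\varepsilon_n\to0$. Then $\int f\,d(\nu_n-\mu)=O(\varepsilon_n^{1+\theta})$ for all $f\in\mathcal D$ and $\theta<1/4$.*

*Proof.* Let $w=K(\nu_n-\mu)$. Stationarity in $b_n$ gives $\int w\,d\nu_n=0$, so $\int w\,d\mu=-\varepsilon_n^2$. Part 1 of Proposition 3.1 and the Poincaré inequality give $\|w\|_{L^2(\mu)}=O(\varepsilon_n^{1+\theta})$. By part 2, the same bound holds uniformly on each ball. ∎

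Without Assumption 1 there may be no gain at all. The following example is constructed in Appendix A.3.

**Proposition 3.4** (No gain on the circle). *Let $\mu$ be uniform on the unit circle in $\mathbb R^2$, and let $f=k(y,\cdot)$ with $|y|=1$. There are stationary MMD points for which $e_n(f)/\varepsilon_n$ has a non-zero limit.*

**Remark 3.5** (Scope of the original theorem). This example meets the stated hypotheses of [4, Theorem 3.4], so that theorem needs a further condition. The density lemma in [4, Appendix B.2] applies an orthogonal-complement criterion to the functions that are non-constant on the support, and these do not form a subspace. For the Gaussian kernel, Assumption 1 repairs the statement and makes connectedness unnecessary. Indeed, Theorem 3.2 and the density of $\mathcal D$ give $e_n(f)=o(\varepsilon_n)$ for every $f\in\mathcal H$.

## 4 Lower Bounds

We first show that the order in Theorem 3.2 cannot be improved, even by global minimisation. Let $\mathcal S$ be the set of probability densities in the Schwartz space. It is closed, and hence a Baire space.

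**Theorem 4.1** (Generic sharpness). *There is a residual subset of $\mathcal S$, consisting of everywhere positive densities, with the following property. For each target in it, every sequence of minimum MMD points and every $f\in\mathcal D$,*

$$\kappa_d\,|\Lambda(f)|\ \le\ \limsup_{n\to\infty}\frac{|e_n(f)|}{\psi(\varepsilon_n)}\ \le\ 2^{d/2}\kappa_d\,|\Lambda(f)| .$$

The proof is in Appendix A.4. It moves a small mass into the tail of the target. Up to small errors, the derivative of the minimal MMD with respect to this mass is $c_n/\varepsilon_n$.

For explicit targets we can describe the whole sequence. Define the least squared discrepancy per unit volume at constant density $a\ge0$ by

$$\varphi(a)=\lim_{T\to\infty}\varphi_T(a),\qquad \varphi_T(a)=T^{-d}\min_P\big\|P-a1_{[0,T]^d}\big\|^2 .$$

Here $T$ is an integer, and $P$ ranges over finite sums of unit point masses in $[0,T]^d$. Lemma A.4 shows that the limit exists and that the constants

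$$\Phi_1=\int_0^\infty\varphi(a)\frac{da}{a},\qquad \Phi_2=\int_0^\infty\varphi(a)\frac{da}{a^2}$$

are finite and positive, with $\Phi_2\ge1/2$. They depend only on $d$. Let $v_d$ be the volume of the unit ball.

**Theorem 4.2** (Exact asymptotics). *Let $\mu$ have density proportional to $e^{-|x|^\alpha}$, where $0<\alpha<1$. For every sequence of minimum MMD points and every $f\in\mathcal D$,*

$$\varepsilon_n^2\sim\frac{d\,v_d\,\Phi_1}{\alpha}\,\frac{(\log n)^{d/\alpha-1}}{n^2},\qquad (n\log n)\,e_n(f)\longrightarrow\frac{d\,\Phi_2}{2\alpha}\,\Lambda(f).$$

In particular, minimum MMD points eventually overestimate the integral of each kernel translate, by an amount of order $1/(n\log n)$ in every dimension. The proof, in Appendix A.5, requires no knowledge of the configurations that attain $\varphi$.

On the line, no target with Gaussian or lighter tails admits a polynomial gain for all stationary points.

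**Theorem 4.3** (Sub-Gaussian targets). *Let $d=1$. Suppose that $\mu$ satisfies Assumption 1 and that $\int e^{bx^2}d\mu<\infty$ for some $b>0$. There are stationary MMD points such that $|e_n(f)|=\varepsilon_n^{1+o(1)}$ for every $f\in\mathcal D$ with $\Lambda(f)\ne0$.*

This covers Gaussian and uniform targets and finite Gaussian mixtures. The point sets, constructed in Appendix A.6, contain repeated points and are not claimed to be minimisers.

## 5 Discussion

For the Gaussian kernel and integrands in $\mathcal D$, the $o(\mathrm{MMD})$ of [4] can be sharpened to $O(\psi(\mathrm{MMD}))$, and in general no further. The limit comes from a single linear functional, and Corollary 3.3 removes it while keeping the weights equal.

The nearly equal slopes observed in [4] are consistent with these results, although our lower bounds do not cover the particular two-dimensional mixture used there. We also leave open the constant in Theorem 4.1, within the factor $2^{d/2}$, and the best exponent in the remainder of Theorem 3.2.

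## Appendix A: Proofs of the Theoretical Results

The constant $C$ may change from line to line. We write $L=\log(1/\varepsilon)$, and $[p]$ for the sum of the absolute values of the coefficients of a polynomial $p$.

### A.1 Preliminary Results

**(F1) Power series** [2, 13]. If $e^{|x|^2/2}f(x)=\sum_\beta F_\beta x^\beta$, then $\|f\|_{\mathcal H}^2=\sum_\beta\beta!\,|F_\beta|^2$. For $d=1$ this equals $\pi^{-1}\iint|f(x+i\xi)|^2e^{-2\xi^2}dx\,d\xi$.

**(F2) Taylor approximation.** Directional derivatives of order $j$ of $f\in\mathcal H$ are bounded by $(2^jj!)^{1/2}\|f\|_{\mathcal H}$. On a ball of radius $R$, the function $f$ and its first partial derivatives therefore differ from their Taylor polynomials of degree $J\ge1$ by at most $C_R^JJ^{-J/2}\|f\|_{\mathcal H}$. Consequently, two positive measures of mass $m$ on that ball with equal moments up to degree $J$ differ in $\|\cdot\|$ by at most $2mC_R^JJ^{-J/2}$.

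**(F3) Remez inequality** [3]. If $E'$ is a measurable subset of a convex body $V$ and $\deg p\le J$, then $\sup_V|p|\le(4d|V|/|E'|)^J\sup_{E'}|p|$. Let $E$ be bounded with $|E|>0$. Applying this on a cube, with $E'$ the half of $E$ on which $|p|$ is smallest, gives $[p]\le C_E^J\|p\|_{L^1(E)}$ for $J\ge1$.

**(F4) Nearly constant functions.** Put $g_N(x)=e^{-|x|^2/2}\sum_{j\le N}(|x|^2/2)^j/j!$. By (F1), the squared norm of the $j$th term is the coefficient of $t^j$ in $(1-t)^{-d/2}$. Hence

$$V_N:=\|g_N\|_{\mathcal H}^2=\binom{N+d/2}{N}\sim\kappa_d^{-2}N^{d/2}.$$

The function $1-g_N$ is a Poisson tail probability. It increases with $|x|$, is at most $2^{-N}e^{|x|^2/2}$, and satisfies

$$e^{-|x|^2/2}\frac{(|x|^2/2)^{N+1}}{(N+1)!}\le1-g_N(x)\le\frac{(|x|^2/2)^{N+1}}{(N+1)!}.$$

**Lemma A.1** (Compactness). *Fix positive weights $p_1,\dots,p_m$ with sum one. Every minimising sequence for $y\mapsto\|\sum_ip_i\delta_{y_i}-\mu\|$ is bounded, so minimisers exist. If perturbed weights tend to $p$ and perturbed targets tend to $\mu$ in total variation, then the corresponding minimisers are bounded and their limit points are minimisers.*

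*Proof.* Suppose that, along a subsequence, $y_i$ converges for $i\in I$ and escapes to infinity for $i\notin I$, with at least one point escaping. Let $\nu$ be the limit of $\sum_{i\in I}p_i\delta_{y_i}$. Since $k\ge0$, the squared objective has lower limit at least $\|\nu-\mu\|^2+\sum_{i\notin I}p_i^2$.

Now add the missing atoms to $\nu$ one at a time. While mass is missing, the witness has negative Lebesgue integral, so it is negative somewhere. Placing the next atom there raises the squared norm by less than $p_i^2$. The resulting configuration beats the infimum, a contradiction.

The last claim follows because the perturbed objectives converge uniformly. ∎

### A.2 Proof of Proposition 3.1

**Part 1.** Put $\sigma=\nu-\mu$, and choose $t>1$ with $4t\theta<1$. The RKHS of $k^t$ has squared norm proportional to $\int|\hat f|^2e^{|\omega|^2/(2t)}d\omega$, so each $\partial_jw$ has norm $O(\varepsilon)$ there. By the product theorem for kernels [1], $|\nabla w|^2$ has norm $O(\varepsilon^2)$ in the RKHS of $k^{2t}$. Since $\nabla w$ vanishes on the support of $\nu$,

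$$\int|\nabla w|^2d\mu=-\int|\nabla w|^2d\sigma\le C\varepsilon^2\Big(\int|\hat\sigma|^2e^{-|\omega|^2/(4t)}d\omega\Big)^{1/2}.$$

As $|\hat\sigma|\le3$, the last integrand is at most $9\,(|\hat\sigma|^2e^{-|\omega|^2/2})^{2\theta}e^{-(1/(4t)-\theta)|\omega|^2}$. By Hölder's inequality its integral is $O(\varepsilon^{4\theta})$, which proves part 1.

**Part 2.** Write $g=w/\varepsilon=\sum_\beta a_\beta x^\beta$, and fix $\theta'\in(\theta,1/4)$. Take $J=\lceil L/\log L\rceil$, so that $C^J=\varepsilon^{-o(1)}$ and $J^{-J/2}=\varepsilon^{1/2+o(1)}$. By part 1 and (F2), the Taylor polynomial of degree $J$ of $\partial_jg$ has $L^1(E)$ norm $O(\varepsilon^{\theta'})$. By (F3),

$$\sum_{1\le|\beta|\le J}|a_\beta|\le\varepsilon^{\theta'-o(1)}.$$

A second application of (F2) gives part 2.

**Part 3.** Take $N=\lfloor\theta L/\log L\rfloor$, so that $2N\le J$. Truncate the series of $e^{|x|^2/2}g$ at total degree $2N$. The result is $g(0)e^{|x|^2/2}g_N+r$, where $\deg r\le2N$ and $[r]\le e^{d/2}\varepsilon^{\theta'-o(1)}$. Truncation does not increase the norm in (F1), so

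$$|g(0)|V_N^{1/2}\le1+\sqrt{(2N)!}\,[r]\le1+\varepsilon^{\theta'-\theta-o(1)}.$$

Thus $|w(0)|\le(\theta^{-d/4}\kappa_d+o(1))\psi(\varepsilon)$. Let $\theta\uparrow1/4$. ∎

### A.3 Proof of Proposition 3.4

Place one point at the origin and the others on a regular $(n-1)$-gon of radius $1+t/n$ centred there. Let $m_r\in\mathcal H$ be the kernel mean of the uniform distribution on the circle of radius $r$, and let $m_r'$ be its derivative in $r$. The polygon reproduces the moments of its circle up to degree $n-2$. By (F2),

$$nw_n\to W_t:=k(0,\cdot)-m_1+t\,m_1'\quad\text{in }\mathcal H,$$

locally uniformly in $t$.

We have $\langle m_r,m_s\rangle=e^{-(r^2+s^2)/2}I_0(rs)$, where $I_j$ is the modified Bessel function. Differentiating gives

$$\|m_1'\|_{\mathcal H}^2=-2\langle m_1,m_1'\rangle=2e^{-1}(I_0(1)-I_1(1))>0.$$

So $\|W_t\|_{\mathcal H}$ has a unique minimiser $t_*$, and for large $n$ the MMD has a local minimiser $t_n\to t_*$ within this family. By symmetry, $\nabla w_n$ vanishes at the origin and is radial at the vertices, with a common radial component. That component vanishes at $t_n$. The points are therefore stationary, and $n\varepsilon_n\to\|W_{t_*}\|_{\mathcal H}$.

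The function $W_{t_*}$ is radial. Both it and $m_1+\frac12m_1'$ are orthogonal to $m_1'$. Hence

$$ne_n(f)\to\langle W_{t_*},m_1\rangle=\big\langle k(0,\cdot)-m_1,\ m_1+\tfrac12m_1'\big\rangle=\frac{\sqrt e-I_0(1)-I_1(1)}{2e}.$$

This is negative, because $I_0(1)+I_1(1)>7/4>\sqrt e$. ∎

### A.4 Proof of Theorem 4.1

For $j\ge9$, let $U_j\subset\mathcal S$ consist of the targets for which there is an $n\ge j$ such that all minimum MMD sets of size $n$ satisfy

$$w_n(0)>(1-1/j)\,\kappa_d\,\psi(\varepsilon_n).$$

By Lemma A.1, $U_j$ is open. Positivity on a given closed ball is also an open and dense condition. By Theorem 3.2, it suffices to show that $U_j$ is dense.

Fix a smooth probability density $\rho_0$ supported in a ball $B(0,R)$ with $R\ge1$. Such densities are dense in $\mathcal S$. Let $M\to\infty$ through the integers, and put $\delta=M^{-M}$.

**Step 1: a nearby target with an accurate rule.** Let $q_1,\dots,q_D$ be an orthonormal basis in $L^2(\rho_0)$ of the mean-zero polynomials of degree at most $4M$. For independent $X_1,\dots,X_n\sim\rho_0$, put

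$$p=\sum_{l=1}^D\Big(\frac1n\sum_{i=1}^nq_l(X_i)\Big)q_l .$$

Then $\mathbb E\|p\|^2_{L^2(\rho_0)}=D/n$. Take $n=C_1^M$ for a large fixed integer $C_1$. By (F3), some realisation in $B(0,R)$ has $[p]\le(4R)^{-4M}$. Then $\rho_1=(1+p)\rho_0$ is a probability density and tends to $\rho_0$ in $\mathcal S$. Its moments up to degree $4M$ equal those of the empirical measure of the $X_i$.

Let $\tau$ be the $\mathcal N(0,M^2I)$ density, so that $\|\tau\|\le M^{-d/2}$. For $0\le s\le\delta$, put $\rho^s=(1-s)\rho_1+s\tau$. Uniformly in $s$, we have $\rho^s\to\rho_0$ in $\mathcal S$ and $\rho^s\ge\rho_0/4$.

Let $F(s)$ be the minimal $n$-point MMD for $\rho^s$. The function $F$ is $2$-Lipschitz, and (F2) gives $F(0)\le\delta^{2-o(1)}$. In particular, $F\le3\delta$ on $[0,\delta]$.

**Step 2: a lower bound on $F(\delta)$.** Let $x_1,\dots,x_n$ be optimal for $\rho^\delta$, and put $h=1-g_{M-1}\in[0,1]$. By (F4), $h\le C^M\delta$ on $B(0,R)$. Hence

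$$h(x_i)\le n\Big(\int h\rho^\delta+3\delta V_M^{1/2}\Big)\le C_2^M\delta .$$

For $|x|\ge R'$, (F4) also gives $h(x)\ge e^{-R'^2/2}(R'^2/2)^M\delta$. So all the points lie in a ball $B(0,R')$ that does not depend on $M$.

Fix $\eta>0$ and take $N=\lceil(1+\eta)M\rceil$. Then $1-g_N=o(\delta)$ on $B(0,R')$, and therefore

$$V_N^{1/2}F(\delta)\ge e_n(g_N)\ge1-o(\delta)-(1-\delta)-\delta\|\tau\|V_N^{1/2}=(1-o(1))\delta .$$

Since $\eta$ is arbitrary, $F(\delta)-F(0)\ge(1-o(1))\kappa_dM^{-d/4}\delta$.

**Step 3: differentiating the minimum.** By Step 2, there is an $s\in(0,\delta)$ at which $F$ is differentiable and $F'(s)\ge(1-o(1))\kappa_dM^{-d/4}$. Let $\mu_n$ be any minimiser for $\rho^s$, with witness $w$ and MMD $\varepsilon>0$. The differentiable function $s'\mapsto\|\mu_n-\rho^{s'}\|$ dominates $F$ and equals it at $s$. Their derivatives at $s$ thus agree, and Proposition 3.1 gives

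$$F'(s)=\frac1\varepsilon\int w\,(\rho_1-\tau)=\frac{w(0)}{\varepsilon}+O(\varepsilon^{1/5})+O(M^{-d/2}).$$

Since $\varepsilon\le3\delta$, we have $L/\log L\ge(1-o(1))M$. Hence $w(0)\ge(1-o(1))\kappa_d\psi(\varepsilon)$, uniformly over the minimisers. So $\rho^s\in U_j$ for large $M$. ∎

### A.5 Proof of Theorem 4.2

Let $G(x)=(2/\pi)^{d/4}e^{-|x|^2}$. Then $K\sigma=G*G*\sigma$ and $\|\sigma\|^2=\int(G*\sigma)^2dx$. A *configuration* is a finite sum of unit point masses. We begin with three lemmas.

**Lemma A.2** (Localisation). *Consider closed cubes $Q$ from a grid of side $T\ge1$.*

1. *If each of finitely many measures $\sigma_Q$ is supported in its cube $Q$ and has variation at most $M$ on every unit ball, then $\|\sum_Q\sigma_Q\|^2\le\sum_Q(\|\sigma_Q\|^2+CM^2T^{d-1})$.*
2. *If $|\sigma|(B(y,1))\le Me^{\operatorname{dist}(y,Q)}$ for all $y$, then $\int_Q(G*\sigma)^2\ge\|\sigma1_Q\|^2-CM^2T^{d-1}$.*

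*Proof.* Put $\zeta(x)=e^{-\operatorname{dist}(x,\partial Q)}$. In part 1, $\sum_{Q'\ne Q}|K\sigma_{Q'}|\le CM\zeta$ on $Q$, and $\int\zeta\,d|\sigma_Q|\le CMT^{d-1}$. This bounds the cross terms.

In part 2, the functions $1_Q\cdot(G*\sigma)$ and $G*(\sigma1_Q)$ are bounded by $CM$ and differ by at most $CM\zeta$. Also $\int\zeta\,dx\le CT^{d-1}$. ∎

**Lemma A.3** (Regions of high density). *Fix $D\ge1$. Let $\Omega$ be a connected finite union of closed unit lattice cubes $q$. Let $h$ be a density on $\Omega$ with integer mass, such that $h_q\le h\le Dh_q$ on each $q$. If all $h_q$ exceed a constant depending on $d$ and $D$, then some configuration $P$ of the same mass satisfies*

$$\|P-h1_\Omega\|^2\le C\sum_qh_q^{-2}.$$

*It consists of $O(h_q)$ points in the concentric triple $q^*$ of each $q$.*

*Proof.* Choose a rooted spanning tree of the graph of touching cubes. Proceed from the leaves to the root. Each non-root cube takes from its parent a uniform density of mass less than one, so as to make its own mass an integer. The mass left at the root is then also an integer. This writes $h1_\Omega=\sum_qh^{(q)}$, where $h^{(q)}\ge0$ is supported in $q^*$, is at least $h_q/2$ on $q$, and has integer mass $m_q\asymp h_q$.

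We now use Kane's theorem [8, Theorem 4]. On a path-connected space with a Borel probability measure, let $V$ be a non-zero finite-dimensional space of bounded continuous mean-zero functions. Put $\mathcal K=\sup_{p\in V\setminus\{0\}}\sup p/|\inf p|$. Then for every integer $m>(\dim V-1)(\mathcal K+1)$, some list of $m$ points averages every $p\in V$ to zero.

Apply this on $q^*$ to the measure $h^{(q)}/m_q$ and its mean-zero polynomials of degree at most $t$. If $\inf p=-1$, then $p+1\ge0$ has mean one. So $\|p+1\|_{L^1(q)}\le C$, and (F3) gives $\mathcal K\le C^t$. We may therefore take $m=m_q$ and $t=\lfloor(\log m_q)/C\rfloor$.

Call the resulting configuration $P_q$, and put $\sigma_q=P_q-h^{(q)}$. By (F2), $\|\sigma_q\|\le2m_qC^tt^{-t/2}\le Cm_q^{-3}$. We also have $|\langle K\sigma_q,K\sigma_{r}\rangle|\le4m_qm_re^{-\operatorname{dist}(q^*,r^*)^2/2}$. The geometric mean of this bound and the Cauchy–Schwarz bound is

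$$|\langle K\sigma_q,K\sigma_r\rangle|\le Cm_q^{-1}m_r^{-1}e^{-\operatorname{dist}(q^*,r^*)^2/4}.$$

Summing over $q$ and $r$ proves the claim. ∎

**Lemma A.4** (The function $\varphi$). *The limit $\varphi$ exists, and $|\varphi_T(a)-\varphi(a)|\le C(1+a)^2/T$. The function $\sqrt\varphi$ is Lipschitz. Moreover, $\varphi(a)\le\min(Za^2,Ca^{-2})$, and $\varphi(a)=Za^2$ for $a\le1/(2Z)$. A configuration attaining $\varphi_T(a)$ has at most $C(1+a)$ points in any unit ball.*

*Proof.* Let $Q=[0,T]^d$. The minimum is attained, because the objective tends to infinity with the number of points. Deleting a point $y$ from a minimiser $P$ cannot lower the objective, so $KP(y)\le Za+1/2$. This gives the bound on unit balls.

If $T'$ is a multiple of $T$, the two parts of Lemma A.2 give $|\varphi_{T'}(a)-\varphi_T(a)|\le C(1+a)^2/T$. Comparing two values of $T$ through their product proves convergence at the stated rate.

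The triangle inequality shows that $\sqrt\varphi$ is $\sqrt Z$-Lipschitz. The empty configuration gives $\varphi(a)\le Za^2$, since $T^{-d}\|1_Q\|^2\to Z$. A configuration of $m$ points has $\|P-a1_Q\|^2\ge m(1-2Za)+a^2\|1_Q\|^2$, which gives equality for $a\le1/(2Z)$.

For large $a$, apply Lemma A.3 to the constant density $\lfloor aT^d\rfloor/T^d$ on $Q$. Restrict the result to $Q$ using Lemma A.2(2), and let $T\to\infty$. This gives $\varphi(a)\le Ca^{-2}$. ∎

*Proof of Theorem 4.2.* Let $\lambda=nC_\alpha e^{-|x|^\alpha}$ be $n$ times the target density. For a minimiser $\mu_n$, put

$$\Pi=n\mu_n,\qquad u=K(\Pi-\lambda)=nw_n,\qquad v=G*(\Pi-\lambda),\qquad \mathcal E=\int v^2=n^2\varepsilon_n^2 .$$

We use the scales

$$\ell=\log n,\quad s=\ell^{1/\alpha-1},\quad S=\frac{d\,v_d}{\alpha}\ell^{d/\alpha-1},\quad A=\min(s,\ell)^{1/10},\quad T=\lceil A^5\rceil .$$

Everywhere, $\lambda(y)\le e^{|x-y|^\alpha}\lambda(x)$. Where $\lambda\le\sqrt n$, we have $|\nabla\log\lambda|\le C/s$.

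The ball $\{\lambda>a\}$ has volume $v_d(\log(nC_\alpha/a))^{d/\alpha}$. Hence the image of Lebesgue measure under $\lambda$ has density $(1+o(1))S/a$, uniformly for $|\log a|\le\sqrt\ell$. This density is at most $CS/a$ for $a\ge1$. Also, $\int_{\lambda<b}\lambda\le CSb$ for $1/A\le b\le1$.

**Step 1: an upper bound on $\mathcal E$.** Tile $\mathbb R^d$ with lattice cubes $Q$ of side $T$, and let $\lambda_Q$ be the value of $\lambda$ at the centre of $Q$. Divide the cubes into the *core* $\Omega$, where $\lambda_Q>A$; the *shell*, where $1/A\le\lambda_Q\le A$; and the *tail*.

The core is connected, and $|\Omega|\asymp S\ell$. The shell has volume $O(S\log A)$, and $|\lambda-\lambda_Q|\le CA^{-4}$ on each of its cubes. By Lemma A.4,

$$\mathcal E_0:=\sum_{Q\text{ in shell}}T^d\varphi(\lambda_Q)=(\Phi_1+o(1))S .$$

We now build a competitor. In each shell cube, place a configuration $P_Q$ attaining $\varphi_T(\lambda_Q)$. Lemmas A.2(1) and A.4 give

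$$\Big\|\sum_Q(P_Q-\lambda_Q1_Q)\Big\|^2\le\mathcal E_0+O(SA^{-2}).$$

Leave the tail empty. The number of points still to be placed is $\int_\Omega\lambda+\Delta$, where $|\Delta|\le CAS\log A$. Place them by applying Lemma A.3 to $h=\lambda+\Delta/|\Omega|$, noting that $\Delta/|\Omega|\to0$.

Four further errors arise, each of squared norm $O(SA^{-2})$:

- replacing $\lambda_Q$ by $\lambda$ in the shell costs $O(SA^{-8}\log A)$;
- the empty tail costs at most $Z\int_{\lambda<2/A}\lambda^2$;
- the uniform correction costs at most $Z\Delta^2/|\Omega|$;
- the core configuration costs at most $C\int_{\lambda>A/2}\lambda^{-2}$.

The triangle inequality gives $\mathcal E\le\mathcal E_0+O(S/A)$.

**Step 2: a matching lower bound.** Moving a point $x_i$ to any location $y$ cannot lower $\mathcal E$. Hence

$$u(x_i)\le1+u(y)\quad\text{for all }i\text{ and }y.\tag{1}$$

Letting $y\to\infty$ gives $K\Pi(x_i)\le1+C\lambda(x_i)$, so $\Pi(B(y,1))\le C(1+\lambda(y))$ for all $y$. Lemma A.2(2) therefore applies to each shell cube with $M=CA$, and gives

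$$\int_Qv^2\ge T^d\big(\varphi(\lambda_Q)-CA^{-3}\big).\tag{2}$$

Summing over the shell shows that $\mathcal E\sim\Phi_1S$, which is the first assertion of the theorem.

For $b\ge4$, sum (2) only over the shell cubes with $\lambda_Q\le b/2$, and subtract the result from the bound of Step 1. Since $\varphi(a)\le Ca^{-2}$, this gives

$$\int_{\lambda>b}v^2\le CS\,(b^{-2}+A^{-1}).\tag{3}$$

We shall recover $u(0)$ from the identity $\int u\,dx=0$. Steps 3 to 6 evaluate this integral region by region.

**Step 3: moderate density.** Fix $\chi\in C_c^\infty(0,\infty)$ and a small real $t$. The proof of (2) also applies to $\Pi-\lambda-t\chi(\lambda)$. Therefore

$$\mathcal E-2t\int u\,\chi(\lambda)\,dx+Ct^2S\ \ge\ \|\Pi-\lambda-t\chi(\lambda)\|^2\ \ge\ S\int_0^\infty\varphi(a+t\chi(a))\frac{da}a-o(S).$$

Divide by $S$ and let $n\to\infty$. Then subtract $\Phi_1$, divide by $t$, and let $t\to0$ from each side. As $\varphi$ is locally Lipschitz, dominated convergence yields

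$$\frac1S\int u\,\chi(\lambda)\,dx\longrightarrow-\frac12\int_0^\infty\varphi'(a)\chi(a)\frac{da}a .\tag{4}$$

**Step 4: low density.** In (4), take a non-zero $\chi\ge0$ supported in $(1/(3Z),1/(2Z))$, where $\varphi'(a)=2Za$. It follows that $\inf u<-1/3$ for large $n$. By (1) and $K\Pi(x_i)\ge1$, every point satisfies $K\lambda(x_i)\ge1/3$. Since $K\lambda\le C\lambda$, we get $\lambda(x_i)\ge1/C$.

The bound of Step 2 thus improves to $\Pi(B(y,1))\le C\lambda(y)$, so $|u|\le C\lambda$ everywhere. For fixed $b\ge8$ and large $n$,

$$\int_{\lambda<1/b}|u|\le CS/b.\tag{5}$$

**Step 5: high density.** Put $A_*=\exp(A^{1/4})$. Cover $\{b<\lambda<A_*\}$ by $O(A^{1/4})$ layers $D_j=\{2^jb<\lambda\le2^{j+1}b\}$, $j\ge0$. Each layer has volume $O(S)$ and lies at distance at least $s/C$ from $\{\lambda\le2^{j-1}b\}$. So $G*1_{D_j}$ has $L^2$ norm $O(\sqrt S)$, and its $L^2$ norm on the latter set is $O(e^{-s}\sqrt S)$. By Cauchy–Schwarz and (3),

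$$\int_{D_j}|u|\le\int|v|\,(G*1_{D_j})\le CS\,(2^{-j}b^{-1}+A^{-1/2}).$$

Summing over $j$ gives

$$\int_{b<\lambda<A_*}|u|\le CS/b+o(S).\tag{6}$$

**Step 6: very high density.** Put $h=A^{-1/10}$. We first show that $B(x,h)$ contains a point whenever $\lambda(x)\ge A_*/e$.

Choose a real Schwartz function $\beta$ with compactly supported Fourier transform, dilated so that $\gamma(y)=(1-|y|^2)\beta(y)^2$ has positive integral. Let $f(y)=\gamma((y-x)/h)\,k(x,y)$. By (F1) and translation invariance, $e^{i\omega\cdot y}k(x,y)$ has norm $e^{|\omega|^2/2}$. Fourier inversion therefore gives $\|f\|_{\mathcal H}\le Ce^{C/h^2}$.

The function $f$ is non-positive outside $B(x,h)$, and $\int f\lambda=h^d\lambda(x)(\int\gamma+o(1))$ uniformly in $x$. If the ball were empty, then $\int f\lambda\le\|f\|_{\mathcal H}\sqrt{\mathcal E}$, and so

$$h^d\exp(A^{1/4})\le C\exp(CA^{1/5})\sqrt{\mathcal E}.$$

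This fails for large $n$, because $\mathcal E$ is bounded by a power of $A$.

Now let $\lambda(x)\ge A_*$. By stationarity, $\partial_ju$ has a zero within distance $h$ of every point of $B(x,1)$. Fix $m$, and let $p$ be the Taylor polynomial of $\partial_ju$ at $x$ of degree $m-1$. Let $|p|$ attain its maximum over $\overline B(x,rh)$ at $y$. If $r=r(m,d)$ is large, equivalence of norms on polynomials gives $|p|\ge|p(y)|/2$ on $\overline B(y,h)$. At a zero of $\partial_ju$ in that ball, the derivative bounds in (F2) give $|p|\le C_mh^m\sqrt{\mathcal E}$. Hence $|\nabla u(x)|\le C_mh^m\sqrt{\mathcal E}$.

The set $\{\lambda\ge A_*\}$ is a ball about the origin of radius $O(\ell^{1/\alpha})$, and $h$ is a negative power of $\ell$. Taking $m$ large gives

$$u=u(0)+O(\ell^{-2})\quad\text{on }\{\lambda\ge A_*\}.\tag{7}$$

**Step 7: mass balance.** Choose a smooth $\chi_b$ with values in $[0,1]$, equal to one on $[1/b,b]$ and supported in $[1/(2b),2b]$, such that $|a\chi_b'(a)|\le C$. The ball in (7) has volume $(1+o(1))(\alpha/d)S\ell$. Substituting (4)–(7) into $\int u\,dx=0$ gives

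$$(1+o(1))\frac\alpha d\,\ell\,u(0)=\frac12\int_0^\infty\varphi'(a)\chi_b(a)\frac{da}a+O(1/b)+o(1).$$

Integration by parts shows that the integral tends to $\Phi_2$ as $b\to\infty$. Thus $\ell u(0)\to d\Phi_2/(2\alpha)$. Finally, (7) gives $ne_n(f)=\Lambda(f)u(0)+O(\ell^{-2})$ for every $f\in\mathcal D$. ∎

### A.6 Proof of Theorem 4.3

Let $\nu$ minimise $\varepsilon=\|\nu-\mu\|$ among probability measures with at most $m$ atoms. It exists by Lemma A.1, applied after discarding any atoms whose weights tend to zero along a minimising sequence. We have $0<\varepsilon\le m^{-1/2}$.

Write $\nu=\sum_{i=1}^rp_i\delta_{y_i}$, with distinct atoms and positive weights, and put $\sigma=\nu-\mu$ and $w=K\sigma$. Optimality gives $w'(y_i)=0$ and $w(y_i)=c$ for a common value $c$. We show that $c\ge\varepsilon^{1+o(1)}$ as $m\to\infty$, for any choice of minimisers.

**Step 1: $c>0$ and $w\le c$** (following [11]). Let $\tau$ be a positive measure with infinite support and all exponential moments. Consider a function of the form

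$$\int e^{xy}d\tau(y)-\sum_{i=1}^r(a_i+b_ix)e^{xy_i}.$$

The operator $\prod_i(\partial_x-y_i)^2$ maps it to a positive function. By Rolle's theorem, it has at most $2r$ real zeros, counted with multiplicity.

Let $H$ be the element of $\mathcal H$ of least norm with $H(y_i)=1$ and $H'(y_i)=0$. The function $e^{x^2/2}(1-H)$ has the above form, so its only zeros are the $r$ double zeros. Since $H$ vanishes at infinity, $1-H>0$ away from the atoms. As $w-cH$ is orthogonal to $H$,

$$c\|H\|_{\mathcal H}^2=\langle w,H\rangle=\int(1-H)\,d\mu>0.$$

Because $c>0$, the same zero count applies to $e^{x^2/2}(c-w)$. Hence

$$c-w\ge0,\qquad\int(c-w)\,d\mu=\varepsilon^2.\tag{8}$$

**Step 2: localisation.** Moving the atom $y_i$ to $x$ cannot lower $\varepsilon$. Therefore $c-w(x)\le p_i\le K\nu(y_i)=c+K\mu(y_i)$. The negative part of $w$ thus satisfies $w_-(x)\le\min(K\mu(y_i),K\mu(x))$, and $K\mu(x)\le Ce^{-x^2/C}$.

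Since $\|w\|_\infty\ge\varepsilon^2/2$ and $|w'|\le\varepsilon$, we have $\|w\|_{L^1}\ge\varepsilon^3/4$. Using $\int w\,dx=0$, we obtain

$$\varepsilon^3/8\le\int w_-\,dx\le C\,K\mu(y_i)^{1/2}.$$

Hence $|y_i|\le C\sqrt L$ for every $i$.

On $\mathbb C$, with $z=x+i\xi$, define $dW=\pi^{-1}|w(z)|^2e^{-2\xi^2}dx\,d\xi$. By (F1), $W$ has mass $\varepsilon^2$. Its density is at most $e^{-\xi^2}(K|\sigma|(x))^2$.

Fix a large $R$, and put $I=[-R\sqrt L,R\sqrt L]$. Then $W$ outside the square $I+iI$, and $|\sigma|$ and $K|\sigma|\,dx$ outside $I$, give integral $O(\varepsilon^3)$ to the modulus of any fixed polynomial.

For $N=\lceil CL\rceil$ with $C$ large, (F4) gives $1-g_N\le\varepsilon^3$ on $I$. By (F1), $\|x^jg_N\|_{\mathcal H}\le(2N+j)^{j/2}V_N^{1/2}$. Testing $\sigma$ against $x^jg_N$ therefore gives

$$\Big|\int x^j\,d\sigma\Big|\le\varepsilon^{1-o(1)}\quad\text{for each fixed }j.\tag{9}$$

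**Step 3: $c$ is not polynomially smaller than $\varepsilon$.** Suppose that $c\le\varepsilon^{1+\theta}$ along a subsequence, for some $\theta\in(0,1)$. By (8) and Step 2,

$$\|w\|_{L^1}=2\int w_+\,dx\le\varepsilon^{1+\theta-o(1)}.$$

This bounds $|\hat w(\omega)|$ for $|\omega|\le3\sqrt L$. For larger $|\omega|$, use $|\hat w(\omega)|\le Ce^{-\omega^2/2}$. Plancherel's theorem then gives

$$\int|w(x+i\xi)|^2dx\le\varepsilon^{2+\theta-o(1)}\quad\text{for }|\xi|\le\theta\sqrt L/6.$$

So this strip has $W$-mass $o(\varepsilon^2)$.

By Runge's theorem, there is a polynomial $p$ with $|p-1|\le1/4$ on $[-R,R]$ and $|p|\le1/4$ on the two rectangles $\{|x|\le R,\ \theta/6\le|\xi|\le R\}$. Put $P(z)=p(z/\sqrt L)$. The Gaussian decay of $W$ shows that $Pw$ lies in the complexification of $\mathcal H$. By (F1),

$$\int P\,dW=\langle Pw,w\rangle=\int Pw\,d\sigma=c\int P\,d\sigma+\int P\,(c-w)\,d\mu .$$

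The left side has modulus at most $(1/4+o(1))\varepsilon^2$. By (8) and (9), the right side has real part at least $(3/4-o(1))\varepsilon^2$. This contradiction proves that $c\ge\varepsilon^{1+o(1)}$.

By (8), $c-w\le2\varepsilon^2$ somewhere in any fixed interval of $\mu$-mass at least $1/2$. Proposition 3.1 then gives $w(0)=c+O(\varepsilon^{6/5})$. Since also $|w(0)|\le\varepsilon$, we conclude that $w(0)=\varepsilon^{1+o(1)}$, uniformly over the minimisers $\nu$.

**Step 4: equal weights.** Fix a large $m$ and a minimiser $\nu$. For large $n$, choose positive integers $n_i$ with sum $n$ and $n_i/n\to p_i$. Minimise the MMD over the locations of $r$ atoms with weights $n_i/n$, and list the $i$th location $n_i$ times. The derivative of the witness vanishes at every location, so this is a stationary set of $n$ points.

By Lemma A.1, these configurations are bounded as $n\to\infty$, and their limit points are optimal measures with at most $m$ atoms. For all large $n$, both $\varepsilon_n$ and $w_n(0)$ are therefore within a factor of two of their values for one such measure. Letting $m=m(n)\to\infty$ sufficiently slowly gives stationary MMD points with $c_n=\varepsilon_n^{1+o(1)}$. Theorem 3.2 completes the proof. ∎
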